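# A Grid Restrained Nelder-Mead Algorithm with an Asymptotically Optimal Number of Comparisons at Regular Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grid restrained Nelder-Mead algorithm of Bűrmen, Puhan, and Tuma uses only the ordering of function values. Its convergence theorem gives stationarity along a subsequence, but no rate. We change the reshape and shrink steps and obtain a deterministic algorithm with the same guarantee for $C^1$ functions with bounded level sets. If the subsequence accumulates at a minimizer with a positive definite, Hölder continuous Hessian, the estimates converge to it and reach accuracy $2^{-B}$ after
$$nB+\tfrac{n(n-1)}2\log_2B+O(\log\log B)$$
comparisons, as $B\to\infty$ with the function and the dimension $n\ge2$ fixed. No constants of the function need to be known. We also prove that no comparison method can reduce either of the first two coefficients, even on well-conditioned quadratic functions.

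**Keywords:** Nelder-Mead algorithm, simple descent, grid, comparison oracle, rate of convergence, lower bound

## 1. Introduction

We seek a local minimizer of a continuously differentiable ($C^1$) cost function (CF) $f:\mathbb R^n\to\mathbb R$, $n\ge2$, starting from a point $x_0$. We call $x^*$ a *regular minimizer* if there are a symmetric positive definite matrix $H$ and constants $M$ and $0<\alpha\le1$ such that
$$\|\nabla f(x)-H(x-x^*)\|\le M\|x-x^*\|^{1+\alpha}\tag{1.1}$$
for all $x$ near $x^*$. A stationary point with a positive definite and locally Hölder continuous Hessian is of this kind.

The Nelder-Mead (NM) algorithm [10] learns about the CF only by comparing its values at two points. It can converge to a nonstationary point [9]. The convergent variants of Tseng [19] and Price et al. [12] impose sufficient descent, which cannot be tested by comparisons.

Bűrmen, Puhan, and Tuma [3] kept simple descent and restrained the trial points to a grid. Their Theorem 3.2 concerns a $C^1$ function whose level set at the highest value encountered is bounded. It states that the gradient tends to zero along the points where the grid is refined, provided the grid spacing tends to zero and the reshaped sides are suitably scaled to it. Related convergent schemes appear in [2, 4]. Cao et al. [5] proved complexity bounds for a method with regular simplices, including $O(n^2\log(1/\epsilon))$ for strongly convex functions. That method uses sufficient descent, and the constant depends on the CF.

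Comparison methods have also been studied in their own right. They can estimate gradient directions [15, 17], normalized Hessians [20], and Mahalanobis metrics [8]. For convex functions, the bounds in [6] and those proved or surveyed in [14] contain a power of the condition number, a power of $1/\epsilon$, or a factor of at least $n^2$. In the other direction, counting the possible answers shows that accuracy $\epsilon$ requires $n\log_2(1/\epsilon)-O(1)$ binary comparisons [18]. In one dimension, rates approaching this limit are known for locally symmetric functions [13].

Throughout, put
$$B=\log_2(1/\epsilon),\qquad \nu=n(n-1)/2 .$$
We give a variant of the algorithm of [3] that retains the conclusion of its Theorem 3.2. If its refinement points accumulate at a regular minimizer, it locates that minimizer to within $\epsilon$ using
$$nB+\nu\log_2B+O(\log\log B)\tag{1.2}$$
comparisons (Theorem 3.4). The CF and the initial point affect only an additive constant.

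We then show that the counting bound cannot be attained when the Hessian is unknown: the term $\nu\log_2B$ is necessary for every comparison method (Theorem 4.3). To our knowledge, neither the upper nor the lower bound was known. Both are asymptotic in $B$ for fixed $n$ and assume exact comparisons. We claim no upper bound for the unmodified algorithm of [3].

We use the NM iteration in the form given in [3]. Order the vertices so that their values satisfy $f^1\le\dots\le f^{n+1}$. Let $\bar x$ be the centroid of $x^1,\dots,x^n$, and let $x(\gamma)$ be a grid point nearest to $\bar x+\gamma(\bar x-x^{n+1})$. The usual coefficients are $\gamma_r=1$, $\gamma_e=2$, and $\gamma_{oc}=-\gamma_{ic}=1/2$.

**Algorithm 1.** One restrained NM iteration.

1. If $f(x(\gamma_r))<f^1$, the candidate is the better of $x(\gamma_r)$ and $x(\gamma_e)$.
2. If $f^1\le f(x(\gamma_r))<f^n$, the candidate is $x(\gamma_r)$.
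3. Otherwise the candidate is $x(\gamma_{oc})$ if $f(x(\gamma_r))<f^{n+1}$, and $x(\gamma_{ic})$ if not.
4. A candidate with value below $f^n$ replaces $x^{n+1}$. Otherwise the iteration *fails*.

Section 2 examines what restrained comparisons reveal about the CF and introduces the new reshape and shrink steps. Section 3 states the algorithm and proves its convergence theorem. Section 4 proves the lower bound. Remarks on implementation and the conclusion follow.

*Notation.* Logarithms are to base 2. Norms are Euclidean for vectors and Frobenius for matrices. The columns of $P$ are $p^i$, and $e^i$ are the coordinate vectors. Unless stated otherwise, constants in Sections 2 and 3 depend on $n$, $f$, $x^*$, and fixed parameters, but not on iteration counters.

## 2. Grids, comparisons, and conjugate bases

Let $\mathcal G(z,h)=z+h\mathbb Z^n$. We write $\mathcal R(y)$ for a point of the current grid nearest to $y$, and $[v]_h$ for a point of $h\mathbb Z^n$ nearest to $v$. On a grid of spacing $h$, either operation causes an error of at most $\sqrt n\,h/2$.

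A *poll* at $x$ with a finite set of vectors compares $f(x\pm b)$ with $f(x)$ for every $b$ in the set. It *fails* if none of these values is below $f(x)$. As in [3], we fix $1<\lambda\le\Lambda$ and consider orthogonal bases with
$$\lambda nh/2\le\|d^i\|\le\Lambda nh/2,\qquad i=1,\dots,n.\tag{2.1}$$
The first part of the next lemma is a quantitative form of the argument in [3].

**Lemma 2.1.** *If the poll with $[d^1]_h,\dots,[d^n]_h$ fails at $x$, then*
$$\|\nabla f(x)\|\le\frac{2\sqrt n}{1-1/\lambda}\max_{\|y-x\|\le\Lambda nh}\|\nabla f(y)-\nabla f(x)\|.\tag{2.2}$$
*If, in addition, $h$ is small enough and $x$ is close enough to a regular minimizer $x^*$, then $\|x-x^*\|\le C_0h$ for a constant $C_0$.*

**Proof:** Let $g=\nabla f(x)$. Some $d=\pm d^i$ satisfies $g^Td\le-\|g\|\|d\|/\sqrt n$. The corresponding $b=\pm[d^i]_h$ has $\|b-d\|\le\|d\|/(\lambda\sqrt n)$. Hence $0<\|b\|\le2\|d\|\le\Lambda nh$ and
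$$g^Tb\le-(1-1/\lambda)\|g\|\|b\|/(2\sqrt n).$$
Since the poll fails, $b^T\nabla f(y)\ge0$ at some $y$ between $x$ and $x+b$. This gives (2.2).

Now put $e=\|x-x^*\|$. By (1.1), the left side of (2.2) is at least a positive multiple of $e$, and the right side is $O(h+(e+h)^{1+\alpha})$. For small $e+h$ it follows that $e=O(h)$. □

The remaining steps are built from the single comparison
$$\sigma(m,p,s)=\begin{cases}1&\text{if } f(\mathcal R(m+sp))>f(\mathcal R(m-sp)),\\-1&\text{otherwise.}\end{cases}$$
For $\delta\ge0$, call $\sigma\in\{-1,1\}$ a *$\delta$-sign* of a number $a$ if $\sigma a\ge-\delta$. In that case
$$|a|\le r\quad\Longrightarrow\quad|a-\sigma r/2|\le r/2+\delta.\tag{2.3}$$
For the rest of this section $x^*$ is a regular minimizer.

**Lemma 2.2.** *Suppose that $Q\ge1$, $Qs$ is sufficiently small, $\|p\|\le Q$, $\|m-x^*\|\le Qs$, and the grid spacing is at most $s^2$. Then $\sigma(m,p,s)$ is an $O(Q^3s^{1+\alpha})$-sign of $p^TH(m-x^*)$.*

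**Proof:** The quotient $(f(m+sp)-f(m-sp))/(2s)$ is the mean of $p^T\nabla f$ over a segment centered at $m$ and lying within $2Qs$ of $x^*$. By (1.1) it differs from $p^TH(m-x^*)$ by at most $MQ(2Qs)^{1+\alpha}$. Restraining the endpoints moves them by $O(s^2)$ in a region where $\nabla f=O(Qs)$. This changes the quotient by $O(Qs^2)$. □

Let $P_*$ be the unit upper triangular matrix for which $W=P_*^THP_*$ is diagonal. Its columns are conjugate directions, whose use in derivative-free search goes back at least to Powell [11]. For a unit upper triangular $P$ and a point $c$, write
$$P=P_*(I+G),\qquad c=x^*+P_*\xi ,$$
so that $G$ is strictly upper triangular. The pair $(P,c)$ is *$(\eta,r)$-accurate* if all $|G_{ij}|\le\eta$ and all $|\xi_i|\le r$. Two operations improve such a pair.

*Reshape.* Let $s=r/\eta^2$. Form the strictly upper triangular matrix $S$ with $S_{ij}=\sigma(c+sp^j,p^i,s)$ for $i<j$. Replace $P$ by $P(I-\eta S/2)$. This takes $\nu$ comparisons.

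*Shrink.* Form the simplex with vertices $y=c-r\sum_jp^j$ and $y+2rp^i$, $i=1,\dots,n$. Compare the restrained vertices to obtain the vector $\sigma$ with components $\sigma_i=\sigma(y+rp^i,p^i,r)$. Replace $c$ by $c-rP\sigma/2$. This takes $n$ comparisons.

The idea of orienting a smaller simplex by such signs resembles Kelley's oriented restart [7].

**Lemma 2.3.** *There is a constant $C$ with the following property. Let $(P,c)$ be $(\eta,r)$-accurate with $\eta\le1$, and let the grid spacing be at most $r^2$. Suppose that $s=r/\eta^2$ is sufficiently small and $s^\alpha\le\eta^2$. Then a reshape gives an $(\eta/2+C\eta^2,\,r)$-accurate pair, and a shrink gives an $(\eta,\,r/2+C\eta r)$-accurate pair.*

**Proof:** The matrix $P$ is bounded, so Lemma 2.2 applies to all comparisons with $Q=O(1)$. For $m=x^*+P_*\zeta$ we have
$$(p^i)^TH(m-x^*)=W_{ii}\zeta_i+\sum_{l<i}G_{li}W_{ll}\zeta_l.\tag{2.4}$$

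In a reshape, $m=c+sp^j$. For $l\le i<j$ this gives $\zeta_l=\xi_l+sG_{lj}=s(G_{lj}+O(\eta^2))$. Thus (2.4) equals $sW_{ii}(G_{ij}+O(\eta^2))$. Since $s^{1+\alpha}\le s\eta^2$, the entry $S_{ij}$ is an $O(\eta^2)$-sign of $G_{ij}$. The new $G$ is $G-\eta S/2-\eta GS/2$, and (2.3) proves the first claim.

In a shrink, $m=c-r\sum_{j\ne i}p^j$. Hence $\zeta=O(r)$ and $\zeta_i=\xi_i+O(\eta r)$. Since $r^\alpha\le s^\alpha\le\eta$, (2.4) shows that $\sigma_i$ is an $O(\eta r)$-sign of $\xi_i$. The new $\xi$ is $\xi-r\sigma/2-rG\sigma/2$, and (2.3) proves the second claim. □

A first $P$ is obtained by bisection. Fix $h_0>0$. Given a point $x$ and an integer $k$, let $h=2^{-k}h_0$ and $s=k^3h$, and use the grid $\mathcal G(x,(kh)^2)$.

*Initial basis.* Set $p^1=e^1$. For $j=2,\dots,n$, set $p^j=e^j+\sum_{i<j}a_{ij}p^i$, where $a_{ij}$ is found as follows. Start from the interval $[-k,k]$. With $a$ the current midpoint, keep the lower half if $\sigma(x+s(e^j+ap^i),p^i,s)=1$, and the upper half otherwise. Once the length is at most $k^{-3}$, take the midpoint as $a_{ij}$.

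**Lemma 2.4.** *If $\|x-x^*\|\le C_0h$ and $k$ is sufficiently large, then $(P,x)$ is $(1/(2k^2),\,kh)$-accurate.*

**Proof:** We show by induction on $j$ that $p^j=p_*^j+O(k^{-3})$. For $i<j$, the induction hypothesis shows that
$$a^*=-\frac{(p^i)^THe^j}{(p^i)^THp^i}$$
is bounded, with denominator bounded away from zero. In particular $|a^*|<k$. At $m=x+s(e^j+ap^i)$,
$$(p^i)^TH(m-x^*)=s\,(p^i)^THp^i\,(a-a^*)+O(h).$$
Lemma 2.2 applies with $Q=O(k)$. Its error $O(k^3s^{1+\alpha})$ is $O(h)$, because $k^6s^\alpha\to0$.

Each comparison is therefore an $O(k^{-3})$-sign of $a-a^*$. The upper end of the interval stays above $a^*-O(k^{-3})$, and the lower end stays below $a^*+O(k^{-3})$. So $a_{ij}=a^*+O(k^{-3})$, and the Gram-Schmidt formula for $p_*^j$ completes the induction. Consequently $G=O(k^{-3})$ and $\xi=O(h)$, which suffices for large $k$. □

## 3. The simplex algorithm and its convergence

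A shrink reduces $r$ by the factor $1/2+C\eta$ rather than $1/2$. The total loss is bounded if the values of $\eta$ are summable, so the $t$-th shrink needs $\eta$ only slightly below $1/t$. This takes about $\log t$ reshapes and accounts for the second term of (1.2).

The unknown constant $C$ is replaced by a counter $k\ge4$. Occasional checks send the search back to NM iterations when it is not approaching a minimizer. Let
$$\theta_t=\frac1{k^2\,t\log^2t},\qquad t\ge2 .$$
Fix a sequence $w^1,w^2,\dots$ that is dense in the unit sphere. The two algorithms below share the *incumbent* $x$, which changes only through simple descent.

**Algorithm 2.** Local search, given $x$, $k$, and $h=2^{-k}h_0$.

1. Set $c=x$, $r=kh$, and $\eta=\theta_2$. Compute the initial basis $P$.
2. For rounds $t=2,3,\dots$ do the following.
   - (a) Use the grid $\mathcal G(x,r^2)$.
   - (b) If $t=2^{2^q}$ for an integer $q\ge1$, perform a *check*. Replace $x$ by $\mathcal R(c)$ if this lowers the CF. Then poll at $x$ with $[kre^1]_{r^2},\dots,[kre^n]_{r^2}$ and $[krw^q]_{r^2}$. Return to the caller unless the poll fails and $\|x-c\|\le kr$.
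   - (c) While $\eta>\theta_t$, reshape and then replace $\eta$ by $\eta(1/2+k\eta)$.
   - (d) Shrink and then replace $r$ by $r(1/2+k\eta)$.

**Algorithm 3.** The complete algorithm. Start with $x=x_0$ and $k=4$.

1. Set $h=2^{-k}h_0$ and use the grid $\mathcal G(x,h)$.
2. Choose a simplex on the grid with $x$ as a vertex. Repeat Algorithm 1 until it fails. Replace $x$ by the best vertex if this lowers the CF.
3. Choose an orthogonal basis satisfying (2.1). Poll at $x$ with $[d^1]_h,\dots,[d^n]_h$ and $[khw^1]_h,\dots,[khw^k]_h$. If a lower point is found, make it the incumbent and go to step 2.
4. Set $x_k=x$ and call Algorithm 2. If it returns, increase $k$ by one and go to step 1.

The choices in steps 2 and 3 may follow any deterministic rule. The *estimate* of the solution is $c$ during a call of Algorithm 2, and $x$ at other times. The *refinement points* are $x_4,x_5,\dots$. If a call never returns, this sequence is continued by the incumbents after its checks.

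**Lemma 3.1.** *For any CF, throughout round $t$ of a call,*
$$\eta\ge\theta_t/2,\qquad r\le8kh\,2^{-t}.$$
*At most $\log(2t\log^2t)$ reshapes are made up to the end of round $t$. If the call never returns, $c$ converges to a point $c_\infty$, and $\|c-c_\infty\|=O(2^{-t})$ with a constant depending on the call.*

**Proof:** A reshape starts with $\eta>\theta_t$ and leaves $\eta>\theta_t/2$. Since $\theta_t$ decreases, the first bound follows.

Always $k\eta\le1/8$. The value after $j$ reshapes thus satisfies $\eta_j\le(5/8)^j\theta_2$. Hence $\sum_j2k\eta_j\le2/3$ and
$$\eta_j=\theta_22^{-j}\prod_{i<j}(1+2k\eta_i)\le2\theta_22^{-j}.$$
Together with $\eta_j\ge\theta_t/2$, this gives $2^j\le2t\log^2t$.

The shrink in round $t$ has $\eta\le\theta_t$, and $\sum_{t\ge2}2k\theta_t\le(2/k)(1/2+\ln2)<\ln2$. Therefore $r\le2kh\,2^{-(t-2)}$ in round $t$.

Finally, $P$ stays bounded because $\sum_j\eta_j<\infty$. So $c$ moves by $O(2^{-t})$ in round $t$. □

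**Lemma 3.2.** *Let $x^*$ be a regular minimizer. If $k$ is sufficiently large, a call started with $\|x-x^*\|\le C_0h$ never returns.*

**Proof:** By Lemma 3.1, in round $t$,
$$\eta^{-2}\le4k^4t^2\log^4t,\qquad s=r/\eta^2\le32h_0\,k^5t^2(\log^4t)\,2^{-k-t}.$$
So $s$ and $s^\alpha/\eta^2$ tend to zero as $k\to\infty$, uniformly in $t$. For large $k$, Lemma 2.4 makes the initial pair $(\eta,r)$-accurate. Since $k\ge C$ for large $k$, Lemma 2.3 keeps it so. Thus $\|c-x^*\|=O(r)$ throughout the call.

By (1.1), $f(y)-f(x^*)$ lies between two positive multiples of $\|y-x^*\|^2$ near $x^*$. This applies to all incumbents and all points used in checks, as they lie within $O(k^2h)$ of $x^*$.

At the poll of a check we have $f(x)\le f(\mathcal R(c))$, and hence $\|x-x^*\|=O(r)$ with a constant independent of $k$ and $t$. For large $k$ this gives $\|x-c\|\le kr$. The polled points are at distance at least $kr-O(r)$ from $x^*$, so their values exceed $f(x)$. Every check is therefore passed. □

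The next lemma is the finiteness argument of [3].

**Lemma 3.3.** *Suppose that $\{y:f(y)\le f(v)\}$ is bounded for every vertex $v$ chosen in step 2 of Algorithm 3. Then each execution of step 1 is followed by step 4 after finitely many comparisons.*

**Proof:** A successful NM iteration lowers the sum of the vertex values and keeps the vertices in a finite subset of the grid. So step 2 terminates. Each return from step 3 to step 2 lowers $f(x)$, and $x$ also ranges over a finite subset of the grid. □

**Theorem 3.4.** *Let $f$ be $C^1$ and satisfy the assumption of Lemma 3.3.*

*(a) The refinement points form an infinite bounded sequence along which $\nabla f$ tends to zero.*

*(b) If $f$ is $C^2$, its Hessian is positive semidefinite at every limit point of this sequence.*

*(c) If one of the limit points is a regular minimizer $x^*$, then the incumbents and the estimates converge to $x^*$. There is a constant $C'$, depending on the run, such that for all sufficiently small $\epsilon$ the estimate stays within $\epsilon$ of $x^*$ once*
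$$nB+\nu\log B+(n^2+n+3)\log\log B+C'\tag{3.1}$$
*comparisons have been made.*

**Proof:** The sequence is infinite by Lemma 3.3. It lies in the level set of $x_0$, which is bounded. For (b) we use dense poll directions in the manner of Abramson and Audet [1]. Every vector $b$ of a failed poll satisfies
$$f(x+b)+f(x-b)-2f(x)\ge0.\tag{3.2}$$

Suppose first that every call returns. Then $h\to0$, and (a) follows from (2.2) and the uniform continuity of $\nabla f$ on compact sets. For fixed $j$ and $b=[khw^j]_h$, we have $kh\to0$ and $b/(kh)\to w^j$. Dividing (3.2) by $(kh)^2$ shows that $(w^j)^T\nabla^2f\,w^j\ge0$ at every limit point. Density gives (b).

Suppose next that some call never returns. All its checks are passed, so its incumbents converge to $c_\infty$ by Lemma 3.1. The poll vector $[kre^i]_{r^2}$, divided by $kr$, tends to $e^i$. The mean value theorem, applied to both signs of this vector, gives $(e^i)^T\nabla f(c_\infty)=0$. This proves (a). For (b), apply (3.2) along a subsequence of checks on which $w^q$ tends to a prescribed unit vector.

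To prove (c), assume that every call returns. Along a subsequence with $x_k\to x^*$, Lemma 2.1 gives $\|x_k-x^*\|\le C_0h$ for large $k$. This contradicts Lemma 3.2. Hence some call never returns, and $c_\infty=x^*$.

Finitely many comparisons precede the first round of that call. Up to the end of round $t$, its steps use at most

- $nt$ comparisons for shrinks,
- $\nu(\log t+2\log\log t+1)$ comparisons for reshapes,
- $(2n+3)\log\log t$ comparisons for checks.

By Lemma 3.1 the estimate is within $\epsilon$ of $x^*$ in all rounds $t\ge B+O(1)$. Adding the three counts gives (3.1). □

Parts (a) and (b) remove the assumption on limit points for a large class of functions, which need not be convex.

**Corollary 3.5.** *Let $f$ have bounded level sets and a locally Hölder continuous Hessian that is nonsingular at every stationary point. From every initial point, the estimates of Algorithm 3 converge to a local minimizer, and the bound (3.1) holds.*

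**Proof:** The refinement points have a limit point. By (a) and (b) it is stationary and its Hessian is positive definite, so (c) applies. □

## 4. A lower bound for all comparison methods

A *comparison method* chooses each pair of points from the earlier answers, learns the order of the two values, and finally outputs a point. It may be randomized and may know $\epsilon$.

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices with the Frobenius inner product. Its dimension is $D=\nu+n$. We consider the functions
$$f(y)=\tfrac12(y-x)^TH(y-x),\tag{4.1}$$
where the minimizer $x$ is uniform in $[0,1]^n$, and $H$ is independent and uniform in $\mathcal H=\{H\in\mathbb S:\|H-I\|\le1/2\}$. In this section $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

The idea is that a method cannot locate $x$ without also revealing information about $H$. Whenever $x$ lies unusually close to the hyperplane of a comparison, the answer confines $H$ tightly in one direction, given $x$. We show that this happens in $\nu$ independent directions, each to accuracy about $1/B$.

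For a unit vector $u_i$ and a point $m_i$, define
$$\ell_i(x)=u_i^T(x-m_i),\qquad A_i(x)=\frac{u_i(x-m_i)^T+(x-m_i)u_i^T}{2\ell_i(x)}\quad\text{where }\ell_i(x)>0 .$$
Then $\langle A_i(x),E\rangle=u_i^TE(x-m_i)/\ell_i(x)$ for $E\in\mathbb S$. Also
$$\|A_i(x)\|\ge\frac{\|x-m_i\|}{\sqrt2\,\ell_i(x)},\qquad\|A_i(x)-A_i(x')\|\le\frac{\|x-x'\|\,(1+\|A_i(x')\|)}{\ell_i(x)}.\tag{4.2}$$
The first inequality is a direct computation. The second holds because $\ell_i$ and $\ell_iA_i$ are 1-Lipschitz.

We use two facts about a convex body in dimension $d$ (see [16]). By John's theorem, it contains an ellipsoid whose concentric $d$-fold enlargement contains the body. If the body $\mathcal K$ has its centroid at the origin, then $-\mathcal K\subseteq d\mathcal K$.

**Lemma 4.1.** *Let $\mathcal K$ be a nonempty bounded set defined by at most $\mu$ inequalities $\ell_i(x)>0$. Let $\mathcal V\subset\mathbb S$ be a subspace of dimension less than $\nu$, and let $\tau\ge1$. For $x$ uniform in $\mathcal K$,*
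$$\Pr\Big(\max_i\operatorname{dist}(A_i(x),\mathcal V)\ge\tau\Big)\ge c\,\mu^{-n-2}/\tau .$$

**Proof:** The statement is invariant under rigid motions. By John's theorem we may therefore assume $\mathcal K=T\mathcal K'$, where $T$ is diagonal with $T_{11}\ge\dots\ge T_{nn}>0$, and $\mathcal K'$ lies between the open balls of radii $1$ and $n$ about the origin. The facets of $\mathcal K'$ have unit normals $g_i=Tu_i/\|Tu_i\|$ and areas at most $C$.

The projection of $\mathcal K'$ along a unit vector $v$ contains a unit ball of dimension $n-1$ and is covered by the projections of the facets. So some facet has area at least $c/\mu$ and $|g_i^Tv|\ge c/\mu$. Apply this $n$ times, each time with $v$ orthogonal to the normals already chosen. We obtain facets, numbered $1,\dots,n$, with areas at least $c/\mu$ and
$$|\det[g_1,\dots,g_n]|\ge c\mu^{-n}.$$
The columns are unit vectors, so the smallest singular value of this matrix is also at least $c\mu^{-n}$.

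Since $\dim\mathcal V^\perp\ge n+1$, there is $E\in\mathcal V^\perp$ with $\|E\|=1$ such that $F=TET^{-1}$ satisfies
$$g_i^TFg_i=0,\qquad i=1,\dots,n.$$
On and above the diagonal, $|F_{jl}|\ge|E_{jl}|$. As $E$ is symmetric, $\|F\|\ge1/\sqrt2$. Hence $\|Fg_i\|\ge c\mu^{-n}$ for some $i\le n$. Fix this $i$.

For $x=T\xi$ we can write $\langle A_i(x),E\rangle=\varphi(\xi)/\delta(\xi)$. Here $\delta(\xi)$ is the distance from $\xi$ to the hyperplane of facet $i$, and $\varphi$ is affine with gradient $Fg_i$. This gradient is parallel to the facet.

For $0<\delta<1/2$, the section of $\mathcal K'$ at distance $\delta$ contains a copy of the open facet, scaled towards the origin by a factor of at least $1/2$. Its area is thus at least $c/\mu$. The part of the section where $|\varphi|<\beta$ lies in a strip of width $2\beta/\|Fg_i\|$, so its area is at most $C\beta\mu^n$. Take $\beta\le1/2$ to be a sufficiently small constant multiple of $\mu^{-n-1}$. Then $|\varphi|\ge\beta$ on at least half of each section.

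Integrating over $0<\delta<\beta/\tau$ gives a subset of $\mathcal K'$ of volume at least $c\mu^{-n-2}/\tau$ on which
$$\operatorname{dist}(A_i(x),\mathcal V)\ge|\langle A_i(x),E\rangle|\ge\tau.$$
Since $\operatorname{vol}\mathcal K'\le C$, the lemma follows. □

For the next lemma, let $x$ be uniform in $\mathcal X$, the image of the open unit cube under a linear map with singular values in $[1/2,2]$. A deterministic method adaptively chooses $N\le2nB$ pairs $(u_i,m_i)$, learns the signs of $\ell_i(x)$, and outputs a point. We discard the null set where some $\ell_i(x)=0$, and orient each $u_i$ after the answer so that $\ell_i(x)>0$. Put
$$V(x)=\operatorname{vol}\{E\in\mathbb S:\|E\|\le1,\ |\langle A_i(x),E\rangle|\le1\text{ for all }i\le N\},$$
$$\tau=B/(\log B)^{n+4},\qquad V_0=2^n4^\nu\tau^{-\nu}.$$

**Lemma 4.2.** *The probability that the output is within $2\epsilon$ of $x$ and $V(x)>V_0$ tends to zero as $B\to\infty$, uniformly in $\mathcal X$ and the method.*

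**Proof:** Let $\mathcal K_i$ be the set of points of $\mathcal X$ consistent with the first $i$ answers. Given these answers, $x$ is uniform in $\mathcal K_i$.

*Exceptional points.* If $x$ is uniform in a convex body $\mathcal K$ and $m$ is fixed, then
$$\Pr(\|x-m\|\le s\operatorname{diam}\mathcal K)\le2ns.\tag{4.3}$$
Indeed, take a section orthogonal to a diameter. The two cones joining it to the ends of the diameter lie in $\mathcal K$. So the marginal density along the diameter is at most $n/\operatorname{diam}\mathcal K$.

Let $\Omega$ consist of the points with $V(x)>V_0$ that satisfy
$$\|x-m_i\|\ge B^{-2}\operatorname{diam}\mathcal K_{i-1}\ \ (i\le N),\qquad\operatorname{dist}(x,\partial\mathcal X)\ge1/B,\qquad\operatorname{diam}\mathcal K_N\le B\epsilon .$$
The first condition fails with probability $O(1/B)$ by (4.3). The second also fails with probability $O(1/B)$. By (4.3) again, the probability that the third fails while the output is within $2\epsilon$ of $x$ is $O(1/B)$. It remains to show that $\Pr(\Omega)\to0$.

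A single constraint gives $V(x)\le C/\|A_i(x)\|$. Hence $\|A_i(x)\|\le CB^\nu$ on $\Omega$. With $a=\nu+4$ and $B$ large, (4.2) yields
$$\|A_i(x)\|\le B^a,\qquad\ell_i(x)\ge B^{-a}\operatorname{diam}\mathcal K_{i-1}\qquad(x\in\Omega,\ i\le N).\tag{4.4}$$

*Separated scales.* Put
$$\rho_j=B^{-(2a+1)j},\qquad J=\lfloor B/((4a+2)\log B)\rfloor.$$
For $j\ge1$, let $t_j$ be the first $i$ with $\operatorname{diam}\mathcal K_i\le\rho_j$. If it exists, call $\mathcal K_{t_j}$ the *$j$-cell* of $x$. Every point of $\Omega$ has a $j$-cell for each $j\le J$, because $\rho_J\ge2^{-B/2}\ge B\epsilon$.

Call a cell *alive* if it meets $\Omega$, and fix a point $\hat x\in\Omega$ in each alive cell. Let $x$ lie in the closure of an alive $(j+1)$-cell, and let $i\le t_j$. Since $\operatorname{diam}\mathcal K_{i-1}>\rho_j$, applying (4.4) at $\hat x$ and then (4.2) gives
$$\ell_i(x)\ge B^{-a}\rho_j-\rho_{j+1}\ge\tfrac12B^{-a}\rho_j,\qquad\|A_i(x)-A_i(\hat x)\|\le4/B\le1.\tag{4.5}$$
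The closure of this cell also avoids $\partial\mathcal X$. The cell is therefore defined by the inequalities with $t_j<i\le t_{j+1}$ alone.

Let $\mu=\lceil8nB/J\rceil=O(\log B)$. Call an alive $j$-cell with $2\le j<J$ a *trial* if $t_j-t_{j-1}\le\mu$. As $N\le2nB$, at most $J/4$ indices violate this inequality. For large $B$, each point of $\Omega$ therefore lies in at least $J/2$ trials.

*Recording constraints.* Attach a list of matrices to each alive cell, starting with empty lists for the 1-cells. An alive $(j+1)$-cell inherits the list of the $j$-cell containing it. Let $\mathcal V$ be the span of that list. If $\operatorname{dist}(A_i(\hat x),\mathcal V)\ge\tau$ for some $i\le t_j$, append one such $A_i(\hat x)$.

No list reaches length $\nu$. Suppose one did, and take $x\in\Omega$ in its cell. By (4.5), every entry $\hat A$ is within distance 1 of some $A_i(x)$. Every $E$ counted in $V(x)$ thus has $|\langle\hat A,E\rangle|\le2$. The $\nu$ entries span a parallelotope of volume at least $\tau^\nu$. So the projection of $E$ on their span lies in a set of volume at most $4^\nu\tau^{-\nu}$. The other $n$ orthonormal coordinates of $E$ lie in $[-1,1]$. This gives $V(x)\le V_0$, a contradiction.

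*Counting trials.* Call a trial at index $j$ *quiet* if $x$ has an alive $(j+1)$-cell with an unchanged list. Apply Lemma 4.1 to a trial, with $\tau+1$ in place of $\tau$ and $\mathcal V$ the span of its list. With conditional probability at least
$$p=c\mu^{-n-2}/(\tau+1),$$
some $i\le t_j$ has $\operatorname{dist}(A_i(x),\mathcal V)\ge\tau+1$. By (4.5), the trial is then not quiet.

Let $U_j$ count the trials containing $x$ with index below $j$, and let $Y_j$ count those that are not quiet. Both are determined by the answers up to $t_j$, or by all answers if $t_j$ does not exist. The preceding estimate shows that $2^{-Y_j}(1-p/2)^{-U_j}$ is a supermartingale starting at 1. On $\Omega$ we have $Y_J<\nu$ and $U_J\ge J/2$. Hence
$$\Pr(\Omega)\le2^\nu e^{-pJ/4}.$$
Finally, $pJ\ge c\log B$ by the choice of $\tau$, so $\Pr(\Omega)\to0$. □

**Theorem 4.3.** *Fix $n\ge2$ and let $\kappa=\nu(n+4)+D+1$. Suppose that a comparison method makes at most*
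$$nB+\nu\log B-\kappa\log\log B\tag{4.6}$$
*comparisons on the random function (4.1). The probability that its output is within $\epsilon=2^{-B}$ of the minimizer tends to zero as $B\to\infty$, uniformly over all such methods.*

**Proof:** By conditioning on its random choices, we may assume that the method is deterministic. We may also assume that it makes exactly $N$ comparisons of distinct points, where $N$ is the integer part of (4.6).

With $m=(y+z)/2$ we have $f(y)-f(z)=(y-z)^TH(m-x)$. Ties therefore have probability zero, and the $i$-th answer has the form
$$v_i^TH(x-m_i)>0 .$$
Given $x$ and the answers, $H$ is uniform on the convex set of matrices in $\mathcal H$ satisfying these inequalities. Let $\mathcal S$ be the interior of this set. We show that $\mathcal S$ is usually small when the method succeeds.

For fixed $H$, map all points by $H^{1/2}$ and set $u_i=H^{1/2}v_i/\|H^{1/2}v_i\|$. This gives the setting of Lemma 4.2, and an error of at most $\epsilon$ becomes an error of at most $2\epsilon$. Outside an event of probability $o(1)$, success thus implies $V\le V_0$.

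If $H\pm E\in\mathcal S$, then $\|E\|\le1/2$ and
$$|v_i^TE(x-m_i)|<v_i^TH(x-m_i)\qquad\text{for all }i.$$
So $H^{-1/2}EH^{-1/2}$ is among the matrices counted in $V$. The Jacobian of this linear map of $E$ is bounded below on $\mathcal H$. It follows that
$$\operatorname{vol}\{E:H\pm E\in\mathcal S\}\le CV.\tag{4.7}$$

Let $H_0$ be the centroid of $\mathcal S$, and put $\mathcal S_0=\mathcal S-H_0$ and $\theta=1/\log B$. With conditional probability $(1-\theta)^D=1-o(1)$ we have $H\in H_0+(1-\theta)\mathcal S_0$. In that case, convexity and $-\mathcal S_0\subseteq D\mathcal S_0$ give $H\pm E\in\mathcal S$ for every $E\in(\theta/D)\mathcal S_0$. By (4.7), outside an event of probability $o(1)$, success implies
$$\operatorname{vol}\mathcal S\le V_1:=CB^{-\nu}(\log B)^{\nu(n+4)+D}.$$

There are at most $2^N$ sequences of answers without ties. For each of them, success confines $x$ to a ball of radius $\epsilon$. By Fubini's theorem,
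$$\Pr(\text{success and }\operatorname{vol}\mathcal S\le V_1)\le\frac{2^N(2\epsilon)^nV_1}{\operatorname{vol}\mathcal H}\le\frac C{\log B}.$$
This completes the proof. □

The constant in (3.1) depends on the CF. Allowing such a dependence does not help a competing method.

**Corollary 4.4.** *Let a deterministic comparison method maintain an estimate, and let $\nu'<\nu$. For almost every function (4.1), there are infinitely many integers $B$ for which the error after $\lfloor nB+\nu'\log B\rfloor$ comparisons exceeds $2^{-B}$.*

**Proof:** By Theorem 4.3, the probability that the error is at most $2^{-B}$ tends to zero. By Fatou's lemma, the probability that this holds for all large $B$ is zero. □

## 5. Implementation

Steps 2 and 3 of Algorithm 3 leave room for the heuristics of [3]. The orthogonal basis may be taken from a QR decomposition of the side vectors, and the next simplex may be built from the polled points. In Algorithm 2, a shrink evaluates the CF at $n+1$ points and a reshape at no more than $2\nu$ points. Under the assumptions of Theorem 3.4(c), the number of CF evaluations is therefore at most $(n+1)B+O(\log B)$.

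The analysis has practical limits. It assumes exact arithmetic, and we report no numerical tests. When Theorem 3.4(c) applies, only finitely many NM iterations occur, and the rate is due to the new reshape and shrink steps. The constant $C'$ includes these NM iterations and all calls that return. We have not bounded it, and it may dominate at floating point accuracies.

## 6. Conclusion

A simplex algorithm based on grids and simple descent can keep the convergence guarantee of [3] and also approach regular minimizers with an asymptotically optimal number of comparisons. In fixed dimension, $B$ bits of accuracy cost $nB+\frac{n(n-1)}2\log_2B+O(\log\log B)$ comparisons. The first term pays for the position of the minimizer. The second is the unavoidable cost of not knowing the Hessian. The exact size of the remaining term is open.
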